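\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bi}{\mathbf{1}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\R}{\mathbb{R}}\newcommand{\Q}{\mathbb{Q}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cO}{\mathcal{O}}\newcommand{\fp}{\mathfrak{p}}
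\newcommand{\hs}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Nm}{Nm}\DeclareMathOperator{\codim}{codim}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\large Moments of the Moore-Penrose inverse of a large sample covariance matrix\\ and the arithmetic of discrete data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\bS_n$ and $\tilde\bS_n$ be the non-centered and the centered sample covariance matrix of $n$ observations in dimension $p$, where $p/n\to c>1$. Suppose that the data are generated by i.i.d.\ variables with finitely many values. Linear spectral statistics of the Moore-Penrose inverses $\bS_n^+$ and $\tilde\bS_n^+$ are known to be asymptotically normal. We ask whether their moments converge too, and find that the answer is arithmetic. All moments of $\|\tilde\bS_n^+\|$ stay bounded if and only if the values are algebraic numbers up to an affine map. For $\bS_n^+$ the exact criterion contains, in addition, a Diophantine condition on the mean. If the normalized values generate a number field of degree $D$ and the largest probability is $\pi_0$, the moments of $\|\tilde\bS_n^+\|$ break down at the order $(p-n)\log(1/\pi_0)/(D\log n)$. For $\bS_n^+$ this order is divided by the irrationality exponent of the mean over that field.
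\end{abstract}

\noindent AMS 2020 subject classifications: 60B20, 62H10, 15A09, 11J82, 11G50\\
{\it Keywords}: Moore-Penrose inverse, sample covariance matrix, convergence of moments, Diophantine approximation, heights.

\section{Introduction}

Genotypes, ratings and indicator variables take only a few values, and they often come with more variables than observations. The Moore-Penrose inverse is then a common replacement for the inverse of the sample covariance matrix. The bias and the risk of the resulting procedures are expectations of functions of this inverse. To approximate them by random matrix limits one needs convergence of moments.

\cite{BDP} proved central limit theorems (CLTs) for linear spectral statistics of $\bS_n^+$ and $\tilde\bS_n^+$ as $p/n\to c\in(1,\infty)$. The two Gaussian limits have different means, and they depend on the standardized entries only through the fourth moment. Limits of weighted traces of powers of the inverse were later obtained by \cite{BP}. These results leave open whether the asymptotic means are limits of actual means. For data with finitely many values the question is particularly natural. A loss of rank has positive probability, but the Moore-Penrose inverse ignores zero eigenvalues, so that all its moments are finite for every $n$. What matters is how often an eigenvalue is extremely small without being zero.

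Moments are well understood for normal data [see, e.g., \cite{CF}, \cite{IR}]. \cite{Mou} bounds negative moments of the smallest eigenvalue under a small ball condition at all scales, which excludes atoms. \cite{SKS} prove uniform bounds in the Gaussian case and give a continuous sub-Gaussian law for which they fail. For discrete entries, the tail bound of \cite{RV} contains an additive term $e^{-\epsilon n}$. Such a term is unavoidable when singular matrices are counted, and it remains in the recent sharp results for square sign matrices [see, e.g., \cite{Gong}]. It is far too large for our purpose, because the smallest singular value of an invertible sign matrix can be $n^{-(1/2+o(1))n}$ [see \cite{AV}].

In this paper we determine all finitely supported laws for which the moments of all polynomial statistics converge. The criterion cannot be expressed through moments of the entries. The moments of $\|\tilde\bS_n^+\|$ are all bounded for every law on $\{0,1,\sqrt2\}$ and for no law with the three atoms $0,1,e$. In the latter case even $\E\tr\tilde\bS_n^+$ can grow like $e^{\epsilon n^2}$. The effect of centering is also much larger than the CLTs suggest. For Bernoulli data, $\|\tilde\bS_n^+\|$ always has bounded moments. For almost every success probability, centering exactly doubles the order at which the moments break down, and for some success probabilities no moment of $\|\bS_n^+\|$ is bounded.

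Section \ref{sec2} contains the notation and the case of transcendental atoms. Section \ref{sec3} gives the critical orders for algebraic atoms, first for $\bS_n^+$ and then for $\tilde\bS_n^+$, and ends with the classification (Theorem \ref{main}). Three technical lemmas are proved in Section \ref{sec4}.

\section{Preliminaries and transcendental atoms}\label{sec2}

The following notation and assumptions are in force in all sections.
\begin{itemize}
\item {\bf (A1)} The variable $\zeta$ has a finite set of atoms $\cA\subset\R$. Its two most probable atoms are $0$ and $1$, with probabilities $\pi_0\ge\pi_1$. We put $\mu=\E\zeta$ and $h=\log(1/\pi_0)$, and $\pi_{\min}$ is the smallest probability of an atom. The $p\times n$ matrix $\bZ$ consists of independent copies of $\zeta$, and $\bX=\bZ-\mu\bi\bi'$, where $\bi$ denotes a vector of ones. Every non-degenerate centered law with finite support is the law of a multiple of such a $\zeta-\mu$, and the factor is immaterial below.

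\item {\bf (A2)} We have $p/n\to c\in(1,\infty)$. The eigenvalues of the nonrandom symmetric matrices $\bSigma_n$ lie in a fixed compact subset of $(0,\infty)$. We put $\kappa_0=(c-1)h$.

\item With $\bY=\bSigma_n^{1/2}\bX$ and $\bP=\mathbf I-\bi\bi'/n$, the sample covariance matrices are $\bS_n=\bY\bY'/n$ and $\tilde\bS_n=\bY\bP\bY'/n$. Let $s_n$ and $\tilde s_n$ be the smallest positive singular values of $\bX$ and $\bX\bP$ (infinite for a zero matrix). Multiplication by $\bSigma_n^{1/2}$ does not change kernels, so the spectral norms satisfy
\begin{equation}\label{norms}
\|\bS_n^+\|\asymp n/s_n^2,\qquad \|\tilde\bS_n^+\|\asymp n/\tilde s_n^2 .
\end{equation}

\item The matrices $\tilde\bX$ and $\tilde\bZ$ arise from $\bX$ and $\bZ$ by appending the row $\bi'$. They have the same kernel. A unit right singular vector $\bv$ of $\bX\bP$ for $\tilde s_n$ is orthogonal to $\bi$ and to this kernel, and $\|\tilde\bX\bv\|=\|\tilde\bZ\bv\|=\|\bX\bv\|=\tilde s_n$.

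\item We put $K=\Q(\cA)\subset\R$ and $D=[K:\Q]$. The field $K$ is generated by the ratios of differences of atoms, so it does not depend on the normalization in (A1). Its degree is finite exactly when all atoms of $\zeta$ are algebraic.

\item The letter $C$ denotes positive constants that do not depend on $n$ and may change from line to line. We use two standard inequalities. A convex $1$-Lipschitz function of independent, uniformly bounded, real or complex variables deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/C}$ [see \cite{Tal}]. If independent variables in a field take no value with probability above $\pi$, their vector lies in a given affine subspace of codimension $d$ with probability at most $\pi^d$ [see \cite{Odl}].
\end{itemize}

All our lower bounds for moments come from one construction. We say that a realization of $\bZ$ \emph{encodes} the pair $(a,b)\in\R^2$ \emph{by} the vector $\bv\ne0$ if
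$$
\bZ\bv=a\bi,\qquad \bi'\bv=b,\qquad \{\bu:\bZ\bu\in\R\bi\}=\R\bv .
$$
Then $\ker\bX\subset\R\bv$ and $\bX\bv=(a-\mu b)\bi$. So $\bX$ is injective if $a\neq\mu b$, and
\begin{equation}\label{enc}
s_n\le\frac{\sqrt p\,|a-\mu b|}{\|\bv\|}\quad\text{if }a\ne\mu b,\qquad\quad
\tilde s_n\le\frac{\sqrt p\,|a|}{\|\bv\|}\quad\text{if }a\ne0=b .
\end{equation}

To produce such matrices we write a computation as a system of linear equations, an idea familiar from \cite{Val}. Let $\bB$ be a matrix with entries in $\cA$, full row rank and $m$ columns. Adding a \emph{gate} means appending a zero column and then a row $(a_1,\dots,a_m,1)$ with $a_j\in\cA$. The row rank stays full, and every kernel vector $\bx$ receives the new coordinate $-\sum_ja_jx_j$. We call $(\bB,\bx)$ a \emph{system of length $m$} if $\bB\in\cA^{(m-1)\times m}$ and $\ker\bB=\R\bx$.

\begin{lemma}\label{system}
Let $(\bB,\bx)$ be a system of length $m\le n-4$, and let $a$ and $b$ be coordinates of $\bx$. Then some realization of $\bZ$ encodes $(a,b)$ by a vector $\bv$ with $\|\bv\|\ge\|\bx\|$. It contains $\bB$ in rows $1,\dots,m-1$ and columns $2,\dots,m+1$, and it has at most $Cn$ further non-zero entries.
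\end{lemma}

{\bf Proof.} Two gates produce $-b$ and then $b-a$. Add gates with output $0$ until the length is $n-2$. A last gate produces minus the sum of all coordinates other than the new coordinate $b-a$. The result is a system $(\bB^*,\bx^*)$ of length $n-1$ with $\bi'\bx^*=b-a$. Let $x_i=a$, let $\mathbf e_i$ be the $i$th unit vector, and put
$$
\bZ=\begin{pmatrix}\bi&\bB^*\\0&\mathbf e_i'\\ \bi&\mathbf 0\end{pmatrix},\qquad \bv=\begin{pmatrix}a\\ \bx^*\end{pmatrix},
$$
where the last block has $p-n+1$ rows. Then $\bZ\bv=a\bi$ and $\bi'\bv=b$. If $\bZ$ maps $(u,\by)$ to $t\bi$, then $u=t$, $\bB^*\by=0$ and $y_i=t$. Hence $(u,\by)\in\R\bv$. \hfill$\Box$

\begin{theorem}\label{trans}
Assume (A1), (A2) and $D=\infty$. Then, for $\bM_n=\bS_n^+$ as well as for $\bM_n=\tilde\bS_n^+$, and for every $q>0$,
\begin{equation}\label{transbound}
\liminf_{n\to\infty}\frac1{n^2}\log\E\|\bM_n\|^q\ \ge\ \frac{2q+1}{25}\log\Big(1+\Big(\frac{\pi_1}{\pi_0}\Big)^{2/(2q+1)}\Big)-ch .
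\end{equation}
The right-hand side is positive for all large $q$.
\end{theorem}

{\bf Proof.} Let $\theta\in\cA$ be transcendental and $m=\lfloor n/5\rfloor-1$. For $\bU\in\{0,1\}^{m\times m}$ put
$$
f(\bU)=\sum_{i,l=1}^m u_{il}\,2^{m-i}w_l,\qquad w_l=(-\theta)^{l-1}.
$$
Then $|f|\le C^n$. The map $f$ is injective, because $\theta$ is transcendental and binary expansions are unique. Put $t=(\pi_1/\pi_0)^{2/(2q+1)}$ and $j=\lfloor m^2t/(1+t)\rfloor$. Order the $F=\binom{m^2}{j}$ matrices with exactly $j$ ones by the value of $f$. At least $(F-1)/2$ pairs $(\bU,\bU^*)$ of neighbours satisfy
$$
0<f(\bU^*)-f(\bU)\le C^n/F .
$$

For such a pair, start from the system of length $1$ with $\bx=(w_1)$. Use $2m$ gates to produce $w_2,\dots,w_m$, then $-w_1,\dots,-w_m$, and $y_0=0$. For $i=1,\dots,m$ use three gates to produce two copies of $-y_{i-1}$ and
$$
y_i=2y_{i-1}-\sum_l(u_{il}-u^*_{il})w_l .
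$$
The length is now $5m+1\le n-4$, and $y_m=f(\bU^*)-f(\bU)$. Apply Lemma \ref{system} to $(a,b)=(y_m,y_0)$. Since $\|\bv\|\ge1$, \eqref{enc} gives $s_n,\tilde s_n\le C^n/F$.

This realization of $\bZ$ contains $\bU$ and $\bU^*$ at fixed positions, so different pairs give different realizations. It has at most $Cn$ other non-zero entries, so its probability is at least $C^{-n}(\pi_1/\pi_0)^{2j}\pi_0^{pn}$. By \eqref{norms},
$$
\E\|\bM_n\|^q\ge C^{-n}(Ft^j)^{2q+1}e^{-hpn}.
$$
Stirling's formula gives $Ft^j\ge C^{-n}(1+t)^{m^2}$, and \eqref{transbound} follows. \hfill$\Box$

\begin{remark}
For a fixed number of atoms we have $h\le|\cA|\pi_1/\pi_0$. So for every $c$ and every $q>1/2$, the bound \eqref{transbound} is positive once $\pi_0$ is close to $1$. For instance, let $c=2$, let $\cA=\{0,1,\theta\}$, and give each of $1$ and $\theta$ the probability $10^{-5}$. For transcendental $\theta$ and large $n$ we get $\E\tr\tilde\bS_n^+\ge\exp(10^{-5}n^2)$. For algebraic $\theta$ this expectation is $O(n)$ by Theorem \ref{cent} below.
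\end{remark}

\section{Moments in the case of algebraic atoms}\label{sec3}

Let $D<\infty$. We write $\cO$ for the ring of integers of $K$, $d_K$ for its discriminant, and $\sigma$ for the $D$ embeddings of $K$ in $\mathbb C$. For $a\in K$ put $\hs a=\max_\sigma|\sigma a|$. The height of $\bx\in K^m\setminus\{0\}$ is
$$
H(\bx)=\Nm(\mathfrak a_{\bx})^{-1}\prod_\sigma\|\sigma\bx\|,
$$
where $\mathfrak a_{\bx}$ is the fractional ideal generated by the coordinates. It is at least $1$ and invariant under scaling. The height $H(\alpha)$ of a number $\alpha\in K$ is that of the vector $(\alpha,1)$. For $K=\Q$ and a reduced fraction it is $H(a/b)=\sqrt{a^2+b^2}$. If $\bx\ne0$ is a subvector of $\by$, a comparison of the factors gives
\begin{equation}\label{liou}
1\le\|\by\|/\|\bx\|\le H(\by)/H(\bx).
\end{equation}

Two quantities measure how well $\mu$ is approximated by elements $\alpha\in K\setminus\{\mu\}$:
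$$
\tau=\limsup_{H(\alpha)\to\infty}\frac{\log(1/|\mu-\alpha|)}{\log H(\alpha)},\qquad
\beta=\limsup_{H(\alpha)\to\infty}\Big(\frac{\log\log H(\alpha)}{\log H(\alpha)}\Big)^2\log\frac1{|\mu-\alpha|}.
$$
The first is the irrationality exponent of $\mu$ over $K$. It is classical that $\tau=1$ for $\mu\in K$ and $\tau\ge2$ otherwise. Moreover, $\tau=2$ for almost all real $\mu$ by the Borel-Cantelli lemma, and for algebraic $\mu\notin K$ by Roth's theorem over number fields [see \cite{Sch80}, Chapter VIII]. Clearly $\tau<\infty$ implies $\beta=0$.

We will need Dirichlet's pigeonhole argument in the following form. For large $R$ there is a pair $a,b\in\cO$ with $\hs a,\hs b\le R$ and
\begin{equation}\label{dir}
b=0,\quad 0<|a|\le CR^{1-D};\qquad\text{if $\mu\notin K$, also one with}\quad 0<|a-\mu b|\le CR^{1-2D}.
\end{equation}
Indeed, $\cO$ has at least $R^D/C$ elements with $\hs a\le R/2$. Finally, define the non-increasing function
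$$
\phi_\mu(T)=\min\big(\{1\}\cup\{H(\alpha)|\mu-\alpha|:\ \alpha\in K\setminus\{\mu\},\ H(\alpha)\le T\}\big).
$$
By \eqref{liou} we have $H(\alpha)|\alpha|\ge1$ for $\alpha\neq0$, so that $\phi_0\equiv1$.

The next three lemmas are proved in Section \ref{sec4}. The first controls the far lower tail of $s_n$ and $\tilde s_n$, the second controls the near tail, and the third shows that the first is essentially sharp at $k=n$.

\begin{lemma}\label{far}
Let $\delta\in(0,1)$ and $T_k=n^{(1+\delta)Dk/2}$. There is $k_0$ such that, for large $n$ and $k_0\le k\le n$, each of the events
$$
\{s_n<\phi_\mu(T_k)/T_k\},\qquad\{\tilde s_n<1/T_k\}
$$
has probability at most $C^pe^{-hk(p-n-1)}$, with an absolute constant $C$. For $k=n$ both events are empty.
\end{lemma}

\begin{lemma}\label{near}
There is $\epsilon>0$, and for every $L>0$ there is $\epsilon_L>0$, such that for large $n$
$$
\Prob\Big(\min_{\|\bv\|=1}\|\bX\bv\|\le\epsilon\sqrt n\Big)\le e^{-\kappa_0n},\qquad
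\Prob\big(\min(s_n,\tilde s_n)\le\epsilon_L\big)\le e^{-Ln}.
$$
\end{lemma}

\begin{lemma}\label{encode}
Let $\delta\in(0,1)$ and $R_n=n^{(1-\delta)n/2}$. Uniformly in $a,b\in\cO$ with $\hs a,\hs b\le R_n$, the probability that $\bZ$ encodes $(a,b)$ by a vector of norm at least $R_n$ is at least $\exp(-\kappa_0n^2+o(n^2))$.
\end{lemma}

\subsection{Moments of $\bS_n^+$}

\begin{theorem}\label{noncent}
Assume (A1), (A2) and $D<\infty$. Consider either of the cases
\begin{itemize}
\item[(i)] $q_n\sim\gamma n/\log n$ with $\gamma>0$, and $\kappa=\tau D\gamma$;
\item[(ii)] $q_n=q>0$ is fixed, and $\kappa=\beta D^2q/2$.
\end{itemize}
Then
\begin{equation}\label{rate}
\limsup_{n\to\infty}\frac1{n^2}\log\E\|\bS_n^+\|^{q_n}=\max(\kappa-\kappa_0,0)\in[0,\infty].
\end{equation}
If $\kappa<\kappa_0$, then $(\E\|\bS_n^+\|^{q_n})^{1/q_n}$ is bounded. In case (i) with $\tau\le2$ the upper limit is a limit.
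\end{theorem}

{\bf Proof.} \emph{Upper bound.} Let $\kappa<\kappa_1<\infty$ and put $\eta_k=\phi_\mu(T_k)/T_k$. We claim that for small $\delta$ and large $n$
\begin{equation}\label{lin}
\eta_k^{-2q_n}\le e^{\kappa_1kn},\qquad 1\le k\le n .
\end{equation}
In case (i) this follows from $T/\phi_\mu(T)\le CT^{\tau+\delta}$. In case (ii) we have, for large $T$,
$$
\log(1/\phi_\mu(T))\le C+(\beta+\delta)(\log T/\log\log T)^2 .
$$
Since $t/(\log t)^2$ increases for $t\ge e^2$,
$$
\Big(\frac{\log T_k}{\log\log T_k}\Big)^2\le\frac kn\Big(\frac{\log T_n}{\log\log T_n}\Big)^2\sim\frac{(1+\delta)^2D^2}{4}\,kn .
$$
Together with $\log T_k=O(k\log n)$ this gives \eqref{lin}.

Now split the range of $s_n$ at the points $\epsilon\sqrt n$, $\epsilon_L$ and $\eta_{k_0}>\dots>\eta_n$. Lemmas \ref{far} and \ref{near} yield
$$
\E\Big(\frac n{s_n^2}\Big)^{q_n}\le\epsilon^{-2q_n}+n^{q_n}\Big(\epsilon_L^{-2q_n}e^{-\kappa_0n}+e^{(\kappa_1k_0-L)n}+C^p\sum_{k=k_0}^{n-1}e^{\kappa_1(k+1)n-hk(p-n-1)}\Big).
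$$
Here $n^{q_n}=e^{(\gamma+o(1))n}$, where we set $\gamma=0$ in case (ii). In both cases $\gamma\le\kappa$. The right-hand side is at most $\exp(\max(\kappa_1-\kappa_0,0)n^2+o(n^2))$, which gives the upper bound in \eqref{rate}. If $\kappa<\kappa_0$, choose $\kappa_1<\kappa_0$, then enlarge $k_0$, and then take $L$ large. The second summand now tends to zero, and \eqref{norms} gives the asserted boundedness.

\emph{Lower bound.} We have $\|\bS_n^+\|\ge1/(Cn)$ unless $\bS_n=0$. Hence the lower limit of the sequence in \eqref{rate} is non-negative.

Let $\alpha$ run through a sequence which attains the upper limit defining $\tau$ in case (i), or $\beta$ in case (ii). By Minkowski's convex body theorem, $\mathfrak a_{(\alpha,1)}^{-1}$ contains an element $b\ne0$ with $|\sigma b|\le CH(\alpha)^{1/D}/\|\sigma(\alpha,1)\|$ for all $\sigma$. Then $a=\alpha b$ and $b$ lie in $\cO$, and $\hs a,\hs b\le CH(\alpha)^{1/D}$. Let $n$ be the least integer for which $R_n$ exceeds this bound. Then
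$$
\log H(\alpha)\sim\tfrac12(1-\delta)Dn\log n,\qquad\log\log H(\alpha)\sim\log n .
$$
If $\bZ$ encodes $(a,b)$ by $\bv$, then $\|\bv\|\ge|b|/\sqrt n$, so $s_n\le\sqrt{pn}\,|\mu-\alpha|$ by \eqref{enc}. Lemma \ref{encode} gives
$$
\log\E\|\bS_n^+\|^{q_n}\ge2q_n\log(1/|\mu-\alpha|)-\kappa_0n^2+o(n^2).
$$
The first term on the right, divided by $n^2$, tends to $(1-\delta)\kappa$ in case (i) and to $(1-\delta)^2\kappa$ in case (ii). Letting $\delta\to0$ proves \eqref{rate}.

If $\tau\in\{1,2\}$, we can instead use the pairs from \eqref{dir} with $R=R_n$, which exist for every large $n$. On the event of Lemma \ref{encode}, \eqref{enc} gives $s_n\le C\sqrt p\,R_n^{-\tau D}$. So in case (i) the lower bound holds along the full sequence. \hfill$\Box$

\subsection{Moments of $\tilde\bS_n^+$ and of linear spectral statistics}

After centering, the arithmetic of the mean no longer plays a role.

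\begin{theorem}\label{cent}
Assume (A1), (A2) and $D<\infty$, and let $q_n\sim\gamma n/\log n$ with $\gamma>0$. Then
$$
\lim_{n\to\infty}\frac1{n^2}\log\E\|\tilde\bS_n^+\|^{q_n}=\max(D\gamma-\kappa_0,0).
$$
If $D\gamma<\kappa_0$, then $(\E\|\tilde\bS_n^+\|^{q_n})^{1/q_n}$ is bounded.
\end{theorem}

{\bf Proof.} We have $\tilde s_n\ge\min_{\|\bv\|=1}\|\bX\bv\|$. The upper bound in the proof of Theorem \ref{noncent} therefore applies to $\tilde s_n$, with $\eta_k=1/T_k$ and $\kappa=D\gamma$. The lower limit is non-negative as before. Finally, take the first pair in \eqref{dir} with $R=R_n$. By \eqref{enc} and Lemma \ref{encode}, $\tilde s_n\le C\sqrt p\,R_n^{-D}$ with probability at least $\exp(-\kappa_0n^2+o(n^2))$. So the lower limit is at least $(1-\delta)D\gamma-\kappa_0$ for every $\delta\in(0,1)$. \hfill$\Box$

\medskip

We can now answer the question from the introduction. In the next theorem $D$ may be infinite.

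\begin{theorem}\label{main}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] $\sup_n\E\|\tilde\bS_n^+\|^q<\infty$ for all $q>0$ if and only if $D<\infty$.
\item[(ii)] $\sup_n\E\|\bS_n^+\|^q<\infty$ for all $q>0$ if and only if $D<\infty$ and $\beta=0$.
\end{itemize}
Let $\bM_n$ be one of the two inverses, and suppose that its condition holds. If $g$ is a polynomial and $\tr g(\bM_n)-a_n$ converges in distribution for some constants $a_n$, then all its moments converge to those of the limit. If the condition fails, then $\limsup_nn^{-2}\log\E\tr\bM_n^q>0$ for all large $q$.
\end{theorem}

Thus, for finitely supported entries, Theorems 3.1 and 3.2 of \cite{BDP} hold with convergence of the means for all polynomial test functions exactly under the conditions in (ii) and (i), respectively.

\medskip

{\bf Proof.} The two equivalences and the last assertion follow from Theorems \ref{trans}, \ref{noncent}(ii) and \ref{cent}, the monotonicity of $L^q$ norms, and $\tr\bM_n^q\ge\|\bM_n\|^q$.

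For the convergence of moments we use the concentration argument of \cite{GZ}. By Lemma \ref{near}, outside an event of probability at most $e^{-\kappa_0n}$ the positive singular values of $n^{-1/2}\bY$ and $n^{-1/2}\bY\bP$ exceed a constant $\epsilon_1>0$. Let $f$ be smooth and even, vanish near $0$, and equal $g(x^{-2})-g(0)$ for $|x|\ge\epsilon_1$. Let $F_n$ be $pg(0)$ plus the sum of $f$ over the singular values of the matrix that corresponds to $\bM_n$.

Since $f''$ is integrable, $f$ is a difference of two even convex Lipschitz functions. So $F_n$ is a difference of two convex functions of $\bX$ that are $C$-Lipschitz in the Frobenius norm. By Talagrand's inequality, $F_n-\E F_n$ is bounded in every $L^q$. The difference $\tr g(\bM_n)-F_n$ vanishes outside the exceptional event and is $O(n)$ in every $L^q$. By the Cauchy-Schwarz inequality it tends to zero in every $L^q$. Tightness of $\tr g(\bM_n)-a_n$ now forces $\E F_n-a_n$ to be bounded. Hence $\tr g(\bM_n)-a_n$ is bounded in every $L^q$, and its moments converge. \hfill$\Box$

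\begin{remark}
For Bernoulli data, $K=\Q$ and $\mu=\pi_1\le1/2$. The critical order for $\tilde\bS_n^+$ is $\kappa_0n/\log n$. For $\bS_n^+$ it is the same if $\mu$ is rational, and half as large for almost every $\mu$. For $\mu=\sum_j1/b_j$ with $b_1=4$ and $b_{j+1}=2^{b_j}$ we have $\beta=\infty$, and $\E\|\bS_n^+\|^q$ is unbounded for every $q>0$. In this example the moments are bounded if one subtracts the sample mean, and unbounded if one subtracts the true mean.
\end{remark}

\begin{remark}
We do not decide boundedness on the critical line $\kappa=\kappa_0$. For $D=\infty$, Theorem \ref{trans} bounds the critical order from above but does not identify it.
\end{remark}

\section{Appendix}\label{sec4}

Let $\bzeta$ consist of $n$ independent copies of $\zeta$, and put $Q(\bv,\eta)=\sup_t\Prob(|\bzeta'\bv-t|\le\eta)$. We denote the rows of $\bX$ by $\bx_i'$. Fix an integral basis $\omega_1,\dots,\omega_D$ of $\cO$ and an integer $\nu\ge1$ with $\nu\cA\subset\cO$.

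The height $H(W)$ of a $K$-subspace $W\subset K^m$ is the height of its Pl\"ucker vector, and $H(\{0\})=1$. Covolumes of lattices are taken within their real span. By \cite{Sch67}, for the Minkowski norm $(\sum_\sigma\|\sigma\bz\|^2)^{1/2}$,
\begin{equation}\label{schmidt}
\operatorname{covol}(W\cap\cO^m)=|d_K|^{(\dim W)/2}H(W).
\end{equation}

\subsection{Proof of Lemma \ref{far}}

A very small singular value puts all rows of $\bX$ into a thin slab. This is unlikely unless the slab has substantial probability (Lemma \ref{slab}). In that case the singular vector is close to a subspace of small dimension and height (Lemma \ref{ilo}), and on such a subspace positive singular values cannot be very small (Lemma \ref{minor}).

The first step is the double sampling argument of \cite{VC}, with a large second sample as in \cite{KPW}.

\begin{lemma}\label{slab}
Let $n<m\le p$ and $0<\rho\le1$. With probability at least $1-C^p\rho^{m-n-1}$, where $C$ is absolute, we have $Q(\bv,\eta)>\rho$ for all $(\bv,\eta)$ such that $|\bx_i'\bv|\le\eta$ for at least $m$ indices $i$.
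\end{lemma}

{\bf Proof.} At the cost of a factor $2^p$ it suffices to bound the probability that the first $m$ rows lie in some slab $\{|\bx'\bv|\le\eta\}$ of probability at most $\rho$. Draw $M=\lfloor m/\rho\rfloor$ new rows. By Markov's inequality, with conditional probability at least $1/2$ a chosen such slab contains at most $2m$ of them.

Now permute the $M+m\in[m/\rho,2m/\rho]$ rows at random. The set of rows in a slab is determined by the signs of $2(M+m)$ linear forms in $(\bv,\eta)\in\R^{n+1}$. By the Sauer-Shelah lemma there are at most $(2e(M+m)/(n+1))^{n+1}\le e^{4m}\rho^{-n-1}$ such sets. A given set of size at most $3m$ covers the first $m$ positions with probability at most $(3\rho)^m$. The total is at most $2^{p+1}e^{4m}3^m\rho^{m-n-1}$. \hfill$\Box$

\medskip

The second step is a statement of inverse Littlewood-Offord type. Its proof begins with the methods of \cite{Hal} and \cite{TV}. It then uses the reverse Minkowski theorem of \cite{RS}: if all sublattices of a lattice $\Gamma$ of rank $r\geq1$ have covolume at least $1$, then
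\begin{equation}\label{rm}
\sum_{\by\in\Gamma}e^{-\pi t^2\|\by\|^2}\le\frac32\qquad\text{for } t=10(\log r+2).
\end{equation}
We write $\R W\subset\R^n$ for the real span of $W\subset K^n$.

\begin{lemma}\label{ilo}
Let $\delta\in(0,1)$. There is $k_0$ such that the following holds for large $n$ and $k_0\le k\le n$. If $\eta>0$ and $Q(\bv,\eta)\ge e^{-hk}$, then some $K$-subspace $W\subset K^n$ satisfies
$$
\dim W\le(1+\delta)k,\qquad H(W)\le n^{\delta k},\qquad\dist(\bv,\R W)\le n^{\delta k}\eta .
$$
\end{lemma}

{\bf Proof.} Assume $\eta=1$ and put $\epsilon=\delta/(2D^2)$. Constants may depend on $\delta$.

\emph{Step 1: relations between the coordinates.} Let $\xi$ be a sum of $L$ independent symmetrized copies of $\zeta$, where the constant $L$ is so large that $\Prob(\xi=0)\le e^{-2h/\epsilon}$. Call $J\subset\{1,\dots,n\}$ dissociated if $|\sum_{j\in J}b_jv_j|>1$ whenever the $b_j$ are atoms of $\xi$, not all zero. Subsets of dissociated sets are dissociated.

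Suppose that there are $2L$ disjoint dissociated sets $I_l$ of size $\lceil\epsilon k\rceil$. Let $\varphi$ be the characteristic function of $\zeta$, so that $|\varphi|^{2L}$ is that of $\xi$. With independent copies $\xi_j$, the inequalities of Esseen and H\"older give
\begin{align*}
Q(\bv,1)&\le C\int_{-1}^1\prod_j|\varphi(tv_j)|\,dt\le C\max_l\int_{-1}^1\prod_{j\in I_l}|\varphi(tv_j)|^{2L}dt\\
&\le C\max_l\Prob\Big(\Big|\sum_{j\in I_l}\xi_jv_j\Big|\le1\Big)\le Ce^{-2hk}.
\end{align*}
The third inequality follows by integrating the non-negative characteristic function against the Fej\'er kernel. For large $k_0$ this contradicts the hypothesis.

So the union $J_1$ of a maximal family of disjoint dissociated sets of this size has at most $Ck$ elements. A maximal dissociated subset $J_0$ of its complement has at most $\epsilon k$ elements. Put $J=J_0\cup J_1$. By maximality there are $m_{ji}$ in a fixed finite subset of $K$ with
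$$
\Big|v_j-\sum_{i\in J_0}m_{ji}v_i\Big|\le C\qquad(j\notin J).
$$
Define
$$
V_1=\Big\{\bz\in K^n:\ z_i=0\ \ (i\in J_1),\quad z_i+\sum_{j\notin J}m_{ji}z_j=0\ \ (i\in J_0)\Big\}.
$$
Then $|\bz'\bv|\le C\sum_j|z_j|$ for $\bz\in V_1$.

\emph{Step 2: enlarging $V_1$.} Use the integral basis to identify $K^n$ with $\Q^{nD}$, and extend $\ell(\bz)=\bz'\bv$ to a linear form on the Euclidean space $\R^{nD}$. For a $\Q$-subspace $V$ let $\Delta_0(V)$ be the covolume of $V\cap\Z^{nD}$. Let $\Delta(V)$ be the covolume of the graph $\Lambda_V=\{(\bz,\ell(\bz)):\bz\in V\cap\Z^{nD}\}$. Then
$$
\Delta(V)=\Delta_0(V)\big(1+\|\ell|_V\|^2\big)^{1/2}\ge1 .
$$
We use two standard facts. First, $\Delta_0(V)$ equals the covolume of the lattice of integral linear forms that vanish on $V$. Second, $\Delta(U+V)\Delta(U\cap V)\le\Delta(U)\Delta(V)$.

The space $V_1$ is defined by $D|J_1|$ coordinate forms and $D|J_0|$ integral forms of norm at most $C\sqrt n$. Also $\|\ell|_{V_1}\|\le C\sqrt n$. Hence $\Delta(V_1)\le(C\sqrt n)^{D\epsilon k+1}$. Put $\lambda=(\log n)^2$, and let $V_2$ minimize $\Delta(V)\lambda^{\codim V}$ among the $\Q$-subspaces $V\supset V_1$. Its codimension $r$ is at most $Ck$, and for large $k_0$ and $n$
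$$
\Delta(V_2)\le\Delta(V_1)\lambda^{Ck}\le n^{D\epsilon k}.
$$

Let $\Gamma$ be the orthogonal projection of $\Lambda_{K^n}$ along the span of $\Lambda_{V_2}$. It is a lattice of rank $r$. Its primitive sublattices of rank $j$ correspond to subspaces $V\supset V_2$, and by minimality they have covolume $\Delta(V)/\Delta(V_2)\ge\lambda^j$. By \eqref{rm} for $\Gamma/\lambda$, every ball of radius $C\sqrt k$ contains at most $\frac32\exp(Ck/\log^2n)$ points of $\Gamma$. For $r=0$ this is trivial.

Let $\Pi$ be the orthogonal projection of $\R^{nD+1}$ onto the span of $\Gamma$, and regard $\bzeta$ as a vector in $\R^{nD}$. Hoeffding's inequality and a net in dimension $r$ show that $\|\Pi(\bzeta-\E\bzeta,0)\|\le C\sqrt k$ outside an event of probability at most $e^{-hk}/2$. By hypothesis, $\ell(\bzeta)$ lies in a fixed interval of length $2$ with probability at least $e^{-hk}$. So with probability at least $e^{-hk}/2$ the point $\nu\Pi(\bzeta,\ell(\bzeta))\in\Gamma$ lies in a fixed ball of radius $C\sqrt k$. It follows that some coset of $V_2$ contains $\bzeta$ with probability at least
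$$
\tfrac13\exp(-hk-Ck/\log^2n)\ge e^{-(1+\delta)hk}.
$$

\emph{Step 3: passing to a $K$-subspace.} Let $V=\sum_l\omega_lV_2$ be the $K$-span of $V_2$, and let $W=\{\bw\in K^n:\bw'\bz=0\text{ for all }\bz\in V\}$. By Odlyzko's bound, a coset of $V$ has probability at most $e^{-h\dim W}$. Hence $\dim W\le(1+\delta)k$.

If $f$ is an integral form that vanishes on $V_2$, then $\bz\mapsto f(\Nm(\omega_l)\omega_l^{-1}\bz)$ is an integral form that vanishes on $\omega_lV_2$. This gives $\Delta_0(\omega_lV_2)\le C^r\Delta_0(V_2)$. Since $\ell(\omega_l\bz)=\omega_l\ell(\bz)$, we get $\Delta(\omega_lV_2)\le C^k\Delta(V_2)$, and therefore
$$
\Delta(V)\le\prod_l\Delta(\omega_lV_2)\le C^kn^{\delta k/2}.
$$

The integral forms that vanish on $V$ have the form $\bz\mapsto\mathrm{Tr}_{K/\Q}(\bw'\bz)$ with $\bw\in W\cap d_K^{-1}\cO^n$. The norm of such a form and the Minkowski norm of $\bw$ agree up to factors that depend only on $K$. So \eqref{schmidt} gives $H(W)\le C^k\Delta_0(V)\le n^{\delta k}$.

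Finally, $V\otimes_\Q\R\subset\R^{nD}$ is the direct sum of its components at the infinite places. The component at the given real place is $\R V=(\R W)^\perp$. On it $\ell$ acts as $\by\mapsto\by'\bv$, and the norms of $\R^{nD}$ and $\R^n$ agree up to a constant factor. Hence $\dist(\bv,\R W)\le C\|\ell|_V\|\le C\Delta(V)\le n^{\delta k}$. \hfill$\Box$

\begin{lemma}\label{minor}
Let $\bG=\bB-u\bi\bi'$, where $u\in\{0,\mu\}$ and $\bB$ has $n$ columns and entries in $\cA$. Let $W\subset K^n$ be a $K$-subspace of dimension $d$. With $T=(C\sqrt n)^{Dd}H(W)$ we have
$$
\dist(\bw,\ker\bG)\le Cn^2\frac{T}{\phi_u(T)}\|\bG\bw\|\qquad\text{for all }\bw\in\R W.
$$
\end{lemma}

{\bf Proof.} We may assume $d\ge1$. Choose a basis matrix $\bM\in K^{n\times d}$ of $W$ in which a $d\times d$ submatrix of largest absolute determinant is the identity. Its entries are at most $1$ in modulus, so $\|\bM\|\le n$. For a fixed set of columns, the non-zero minors of $\bM$ using these columns are, up to sign, distinct coordinates of the Pl\"ucker vector $\mathbf m$ of $\bM$.

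Since $\bi\bi'$ has rank one, a minor of $(\bB-t\bi\bi')\bM$ is an affine function $a-tb$ of $t$. Evaluate it at $t=0$ and $t=1$, and apply the Cauchy-Binet formula and the inequalities of Cauchy-Schwarz and Hadamard. This gives
$$
a,b\in\nu^{-d}\mathfrak a_{\mathbf m},\qquad|\sigma a|,|\sigma b|\le(C\sqrt n)^d\|\sigma\mathbf m\| .
$$
The empty minor $1$ satisfies the same conditions. For any two minors $a-ub\ne0$ and $a_1-ub_1$ of $\bG\bM$ we thus have $H(a,b,a_1,b_1)\le T$. By \eqref{liou}, $H(a,b)\le T$ and
$$
\frac{|a_1-ub_1|}{|a-ub|}\le CT\frac{\|(a,b)\|}{H(a,b)\,|a-ub|}\le\frac{CT}{\phi_u(T)} .
$$
The last step is clear for $b=0$. Otherwise put $\alpha=a/b\neq u$ and use $|\alpha-u|/\sqrt{1+\alpha^2}\ge\min(1,|\alpha-u|)/C$.

If $\bG\bM\neq0$, apply Cramer's rule to an invertible submatrix of maximal size. It shows that the smallest positive singular value of $\bG\bM$ is at least $\phi_u(T)/(CnT)$. Together with $\|\bM\|\le n$ this proves the claim. \hfill$\Box$

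\medskip

We can now prove Lemma \ref{far}. Let $(\bG,u,\eta)$ be $(\bX,\mu,s_n)$ or $(\tilde\bZ,0,\tilde s_n)$, with $\eta<\infty$, and let $\bv$ be the corresponding unit singular vector. Then $\dist(\bv,\ker\bG)=1$ and $\|\bG\bv\|=\|\bX\bv\|=\eta$.

Suppose that $Q(\bv,\eta)\ge e^{-hk}$. Take $W$ from Lemma \ref{ilo} with $\delta/8$ in place of $\delta$, and apply Lemma \ref{minor} to the point of $\R W$ closest to $\bv$. Since $\|\bG\|\le Cn$, we obtain
$$
1\le Cn^{3+\delta k/8}\frac T{\phi_u(T)}\,\eta,\qquad T\le(C\sqrt n)^{(1+\delta/8)Dk}n^{\delta k/8}.
$$
For large $k_0$ and $n$ we have $Cn^{3+\delta k/8}T\le T_k$, and so $\eta\ge\phi_u(T_k)/T_k$.

On each of the two events of Lemma \ref{far} we therefore have $Q(\bv,\eta)<e^{-hk}$, although $|\bx_i'\bv|\le\eta$ for all $i$. Lemma \ref{slab} with $m=p$ bounds the probability. For $k=n$ the events are empty, because $Q(\bv,\eta)\ge\Prob(\bzeta=0)=e^{-hn}$. \hfill$\Box$

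\subsection{Proof of Lemma \ref{near}}

Constants may depend on $L$. Put $m=\lceil(p+n)/2\rceil$. Outside an event of probability at most $e^{-Ln}$ we have $\|\bX\|\le C\sqrt n$, and the conclusion of Lemma \ref{slab} holds with a small constant $\rho$. We work outside this event.

Let $\|\bv\|=1$ and $\|\bX\bv\|\le t$, where $t>0$. At least $m$ rows satisfy $|\bx_i'\bv|\le\eta:=t/\sqrt{p-m}$, so $Q(\bv,\eta)>\rho$. Esseen's form of the Kolmogorov-Rogozin inequality [see \cite{Pet}, Chapter 2] gives
$$
Q(\bv,\eta)\le C\Big(\sum_j\min(1,v_j^2/\eta^2)\Big)^{-1/2}.
$$
Write $\bv=\bv_1+\bv_2$, where $\bv_1$ keeps the coordinates of modulus above $\eta$. Then $\bv_1$ has at most $C$ non-zero coordinates, and
\begin{equation}\label{sparse}
\|\bv_2\|\le Ct/\sqrt n,\qquad\|\bX\bv_1\|\le Ct,\qquad|\bi'\bv_2|\le Ct .
\end{equation}

For the second assertion let $(\bG,t)$ be $(\bX,s_n)$ or $(\tilde\bX,\tilde s_n)$, and let $\bv$ be the corresponding singular vector. By \eqref{sparse}, $\|\bG\bv_1\|\le Ct$. Restrict $\bG$ to the support of $\bv_1$ and delete repeated rows. Only finitely many matrices can result, independently of $n$. Hence $\dist(\bv_1,\ker\bG)\le C\|\bG\bv_1\|$. We conclude that $1=\dist(\bv,\ker\bG)\le Ct$, as required.

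For the first assertion take $L=ch$ and $t=\epsilon\sqrt n$ with $\epsilon$ small. Round the coordinates of $\bv_1$ to multiples of $1/n$. The result $\bw$ belongs to a fixed set of at most $n^C$ vectors, has a coordinate of modulus at least $1/C$, and satisfies $\|\bX\bw\|\le C\epsilon\sqrt n$. For fixed $\bw$, conditioning on all entries of $\bx_i$ except the one at this coordinate shows that $\Prob(|\bx_i'\bw|\le c_1)\le\pi_0$ for some constant $c_1>0$ independent of $\epsilon$. The bound on $\|\bX\bw\|$ forces $|\bx_i'\bw|\le c_1$ for all but $j=\lfloor C\epsilon^2n\rfloor$ rows. The probability in question is therefore at most
$$
e^{-chn}+n^C\binom pj\pi_0^{p-j}.
$$
Since $ch>\kappa_0$, this is below $e^{-\kappa_0n}$ for small $\epsilon$ and large $n$. \hfill$\Box$

\subsection{Proof of Lemma \ref{encode}}

We leave a nearly square block of $\bZ$ random and complete it by $o(n)$ gates. Put $N=n-\lceil n^{3/4}\rceil$ and $r=2\lceil N^{2/3}\rceil$. Let $\bA$ be an $N\times(N+r)$ matrix of independent copies of $\zeta$, and let $V\subset K^{N+r}$ be its row space. The treatment of the primes in the next lemma follows the surjectivity argument of \cite{NP}.

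\begin{lemma}\label{height}
With probability tending to one, $\dim V=N$ and $H(V)\ge(N/C)^{DN/2}$.
\end{lemma}

{\bf Proof.} Fix $\sigma$. Given the earlier rows, the distance of the $i$th row of $\sigma\bA$ from their span has second moment at least $(N+r-i+1)/C$. By Talagrand's inequality it is at least $(N+r-i+1)^{1/2}/C$, except with probability $Ce^{-r/C}$. The product of these distances is $\|\sigma\mathbf m\|$, where $\mathbf m$ is the vector of maximal minors of $\bA$. So with probability tending to one, $\|\sigma\mathbf m\|\ge(N/C)^{N/2}$ for all $\sigma$.

It remains to show that $\Nm(\mathfrak a_{\mathbf m})\le1$. For a prime $\fp$ of $\cO$ let $a_\fp$ be an atom of least $\fp$-adic order, with $a_\fp=1$ if $\fp\nmid\nu$. This order is at most $0$. Let $\bA_\fp$ be the reduction of $\bA/a_\fp$ modulo $\fp$. Its entries take both values $0$ and $1$, so they take no value with probability above $1-\pi_{\min}$. It suffices to show that every $\bA_\fp$ has rank $N$.

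Expose the first $N+r/2$ columns. By Odlyzko's bound they have rank $N$ over $K$ with probability tending to one. Let $\Theta\in\cO$ be $\nu^N$ times one of their non-zero maximal minors. The reduction of these columns has rank $N$ unless $\fp$ divides $\nu\Theta$. As $|\Nm(\nu\Theta)|\le N^{CN}$, there are at most $CN\log N$ such exceptional primes, each of norm at most $N^{CN}$.

For a fixed prime, the reduction of these columns has rank at most $N-\sqrt N$ with probability at most $2^N(1-\pi_{\min})^{r\sqrt N/2}$, again by Odlyzko's bound. Since $r\sqrt N\ge N^{7/6}$, with probability tending to one this happens for none of the at most $DN^{CN}$ primes of norm at most $N^{CN}$. Each of the remaining $r/2$ columns raises a deficient rank with conditional probability at least $\pi_{\min}$. So for each exceptional prime the rank stays below $N$ with probability at most $e^{-r/C}$, and a union bound finishes the proof. \hfill$\Box$

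\medskip

Fix a matrix $\bA$ with the properties in Lemma \ref{height}. Give the $\cO$-module $\Gamma=\cO^{N+r}/(V\cap\cO^{N+r})$ the quotient of the Minkowski norm. Its elements act as linear forms on $\ker\bA$, and it has the following properties.
\begin{itemize}
\item It is a lattice of rank $rD$ and covolume $|d_K|^{r/2}/H(V)$, by \eqref{schmidt}.
\item Its successive minima $\lambda_j$ are at most $C$, since $\cO^{N+r}$ is generated by vectors of bounded norm. Also $\|af\|\le\hs a\|f\|$ for $a\in\cO$ and $f\in\Gamma$.
\item Every $f\in\Gamma$ has a representative in $\cO^{N+r}$ of norm at most $\|f\|+CN^{3/2}$. Indeed, the rows of $\bA$ multiplied by the numbers $\nu\omega_l$ lie in $V\cap\cO^{N+r}$, have norm at most $C\sqrt N$, and form a basis of $V\otimes_\Q\R$. Subtract a suitable integer combination of them from any representative.
\end{itemize}
A $K$-subspace of dimension $i-1$ has dimension $(i-1)D$ over $\Q$. We can therefore choose $K$-independent $f_1,\dots,f_r\in\Gamma$ with $\|f_i\|\le\lambda_{(i-1)D+1}$. Put $L_i=\lceil1/\|f_i\|\rceil$, so that $L_i\|f_i\|\le C$. By Minkowski's second theorem,
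\begin{equation}\label{radix}
L_1\cdots L_r\ge\Big(\prod_j\lambda_j\Big)^{-1/D}\ge(Cr)^{-r/2}H(V)^{1/D}\ge n^{(1-o(1))n/2}.
\end{equation}

The $f_i$ are coordinates on $\ker\bA$. So the $r-1$ forms $f_{i+1}-L_if_i$ vanish exactly on a line of $\ker\bA$. This line is spanned by the vector $\bx$ with $f_i(\bx)=L_1\cdots L_{i-1}$ for all $i$.

Let $y\in\cO$ with $\hs y\le2R_n$. By \eqref{radix} we can expand the coordinates of $y$ with respect to the integral basis in the mixed radix $L_1,\dots,L_r$. This gives
$$
y=\sum_iy_iL_1\cdots L_{i-1},\qquad y_i\in\cO,\quad\hs{y_i}\le CL_i .
$$
The form $\sum_iy_if_i$ has norm at most $Cr$ and takes the value $y$ at $\bx$. We apply this to $y=a$, $y=b$ and $y=\lceil R_n\rceil$. Altogether we have $r+2$ forms, each represented by a vector $\bc\in\cO^{N+r}$ of Minkowski norm at most $n^2$.

Choose monomials $\theta_1,\dots,\theta_D$ in the atoms that form a $\Q$-basis of $K$, and an integer $\nu_1\ge1$ with $\nu_1\cO\subset\sum_l\Z\theta_l$. Expanding the integer coefficients in binary, we can write
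$$
\nu_1\bc'\bz=\sum_{l=1}^D\theta_l\sum_{0\le t\le C\log n}2^t\Big(\sum_{j\in I_{lt}}z_j-\sum_{j\in J_{lt}}z_j\Big)
$$
with suitable index sets $I_{lt}$ and $J_{lt}$. By Horner's rule, $O(\log n)$ gates compute this expression. Add such gates to $\bA$ for all $r+2$ forms. Then add $r-1$ unit rows that set the outputs for the forms $f_{i+1}-L_if_i$ to zero. The result is a system of length $N+O(r\log n)\le n-4$. Its kernel vector extending $\bx/\nu_1$ has $a$, $b$ and $\lceil R_n\rceil$ among its coordinates.

Lemma \ref{system} now gives a realization of $\bZ$ that encodes $(a,b)$ by a vector of norm at least $R_n$. It contains $\bA$ at a fixed position and has at most $Cnr\log n=o(n^2)$ further non-zero entries. Summing over all $\bA$ with the properties in Lemma \ref{height}, we obtain a probability of at least
$$
(1-o(1))\,\pi_{\min}^{Cnr\log n}\,\pi_0^{pn-N(N+r)}=\exp\big(-\kappa_0n^2+o(n^2)\big).
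$$
This proves Lemma \ref{encode}. \hfill$\Box$

\setlength{\bibsep}{3pt}
\end{document}
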